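# A sharp criterion for the convergence of the Schwarz alternating method for elliptic optimal control problems with a variable control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Kwok and Tan showed that the Schwarz alternating method for an elliptic optimal control problem with a constant regularization parameter $\alpha$ converges whenever it converges for the state equation. We ask for which positive Lipschitz weights $w$ this remains true when $\alpha$ is replaced by $\alpha w(x)$. Let $\mathcal L=-\operatorname{div}(A\nabla)+c_0$ be self-adjoint and uniformly elliptic, with bounded measurable coefficients and $c_0\ge0$. We prove that the method converges on every overlapping two-subdomain decomposition, for all sufficiently small $\alpha$, if and only if
$$\mathcal L-\tfrac1{16}\,A\nabla\log w\cdot\nabla\log w\ \ge\ 0\quad\text{on }H_0^1(\Omega).$$
If this operator is positive definite and $\alpha$ is small, the asymptotic rate is at least that of the state equation, up to a factor independent of $\alpha$ and of the decomposition. If the inequality holds with a sufficiently large absolute constant in place of $1/16$, this is true for every $\alpha>0$. On the other hand, smooth weights uniformly as close to $1$ as we please can cause divergence on suitable decompositions.

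**Keywords:** Schwarz alternating method, elliptic optimal control, variable regularization, Hardy inequality, convergence rate.

## 1. Introduction

We study the optimal control problem
$$\min_{u\in L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\int_\Omega w\,u^2\,dx\tag{1.1}$$
subject to
$$\mathcal Ly:=-\operatorname{div}(A\nabla y)+c_0y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}$$
Here $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded Lipschitz domain, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. The matrix $A$ is real, symmetric, bounded, measurable and uniformly positive definite, and $0\le c_0\in L^\infty(\Omega)$. The weight $w$ is positive and Lipschitz on $\overline\Omega$. The optimal control is $u=-p/(\alpha w)$, where $y,p\in H_0^1(\Omega)$ solve
$$\mathcal Ly=f-(\alpha w)^{-1}p,\qquad \mathcal Lp=y-y_d.\tag{1.3}$$

Many domain decomposition methods have been designed for such systems. They include Robin-type methods [3, 4, 6], Dirichlet–Neumann and Neumann–Neumann methods [7], and BDDC preconditioners [2]. For problems decomposed in time, overlapping Schwarz methods converge when the overlap is large enough [14]. The classical alternating method for the state equation needs no such restriction [12].

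Gong, Kwok and Tan [8] proved that it needs none for (1.3) either, provided $w=1$. They observed that the errors $e_y,e_p$ satisfy $\mathcal L(e_y^2+\alpha^{-1}e_p^2)\le0$ in the subdomain just treated, and then applied the maximum principle. Their computation uses that the price of the control is the same at every point. Variable prices are natural in models, and they are also introduced deliberately to adapt the regularization to a locally refined mesh [10, 11]. So we ask: *for which weights does the method still converge on every decomposition?* We have not found this question in the literature.

To state the answer, write $|\xi|_A^2=A\xi\cdot\bar\xi$ and
$$a(u,v)=\int_\Omega (A\nabla u\cdot\nabla\bar v+c_0u\bar v),\qquad \phi=\tfrac14\log w,\qquad\kappa=(\alpha w)^{-1/2}.$$
With suprema taken over $0\ne v\in H_0^1(\Omega)$, define
$$\Theta=\sup_v\frac{\int_\Omega|\nabla\phi|_A^2|v|^2}{a(v,v)},\qquad
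\Theta_\alpha=\sup_v\frac{\int_\Omega|\nabla\phi|_A^2|v|^2}{a(v,v)+\int_\Omega\kappa|v|^2}.$$
The Hardy-type inequality in the abstract says that $\Theta\le1$. Clearly
$$\Theta_\alpha\le\min\Big\{\Theta,\ \alpha^{1/2}\big\|w^{1/2}|\nabla\phi|_A^2\big\|_{L^\infty}\Big\}.\tag{1.4}$$

Let $\rho$ and $\rho_e$ be the spectral radii of one Schwarz sweep for (1.3) and for the state equation. We prove the following, with absolute constants $\theta_0,c\in(0,1)$.

1. If $\Theta\le1$ and $\Theta_\alpha\le\theta_0$, then $\rho<1-c(1-\Theta)(1-\rho_e)$ on every two-subdomain decomposition (Theorem 3.4).
2. If $\Theta>1$, then for each sufficiently small $\alpha$ there is a decomposition with $\rho>1$. For $d\ge2$ both subdomains can be taken connected and Lipschitz (Theorem 4.3).
3. The hypothesis on $\Theta_\alpha$ in the first statement cannot be removed in general, even if $\Theta<1$ (Proposition A.1).

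By (1.4), the condition $\Theta\le1$ is therefore necessary and sufficient for small $\alpha$, and $\Theta\le\theta_0$ is sufficient for all $\alpha$. The setting of [8] is $\Theta=0$.

Several ingredients are borrowed. Our scaling of the errors is a pointwise version of the merit function of [8]. The complex form of the optimality system is familiar for constant weights, see [6]. Conjugation by an exponential weight is the device of Agmon's estimates [1], and Lemma 3.2 is a variant of Young's relation between Jacobi and Gauss–Seidel eigenvalues [15]. The decompositions in Section 4 are in the spirit of the perforated domains of [5]. We also use the following standard result.

**Theorem 1.1** ([9, Chapter IV, §3]). *Let bounded operators $K_j$ on a complex Banach space converge in norm to a compact operator $K$, and let $\tau\neq0$ be an eigenvalue of $K$. Then for large $j$ there are eigenvalues $\tau_j$ of $K_j$ with $\tau_j\to\tau$.*

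Section 2 describes the method and its error equations. Convergence is proved in Section 3 and divergence in Section 4. Section 5 treats finite differences with minimal overlap, and Section 6 gives examples. The appendix contains a one-dimensional counterexample.

Function spaces are complex. We write $\|\cdot\|_0$ for the $L^2$ norm, $\|v\|_a^2=a(v,v)$ and $\|F\|_{A,S}^2=\int_S|F|_A^2$, and we omit $S$ when $S=\Omega$. Hermitian forms and squared norms are extended to pairs of functions by summation.

## 2. The Schwarz alternating method with a variable control cost

### 2.1. The algorithm

A *decomposition* is a pair of open sets $\Omega_1,\Omega_2\subsetneq\Omega$ with $\operatorname{dist}(\Omega\setminus\Omega_1,\Omega\setminus\Omega_2)>0$. The sets need not be connected, so red–black orderings of many strips are included. Put $\Omega_0=\Omega_1\cap\Omega_2$, $\mathcal V=H_0^1(\Omega)$ and $\mathcal V_j=H_0^1(\Omega_j)\subset\mathcal V$. Then $\mathcal V_0=\mathcal V_1\cap\mathcal V_2$.

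**Algorithm 2.1.** Choose $(y,p)\in\mathcal V^2$ and repeat the following sweep. For $j=1$ and then $j=2$, add to $(y,p)$ the element of $\mathcal V_j^2$ that makes (1.3) hold in $\Omega_j$.

For $w=1$ this is [8, Algorithm 2.4]. We fix a Lipschitz function $\psi_0$ with values in $[-1,1]$ which equals $1$ on $\Omega\setminus\Omega_2$ and $-1$ on $\Omega\setminus\Omega_1$. Then $(1+\psi_0)\mathcal V\subset\mathcal V_1$ and $(1-\psi_0)\mathcal V\subset\mathcal V_2$. In particular $\mathcal V=\mathcal V_1+\mathcal V_2$, which implies $\rho_e<1$ by [12].

### 2.2. The error equations

Introduce the forms
$$h(u,v)=a(u,v)-\int_\Omega|\nabla\phi|_A^2u\bar v,\qquad m(u,v)=\int_\Omega\kappa u\bar v,$$
$$n(u,v)=\int_\Omega A\nabla\phi\cdot(\bar v\nabla u-u\nabla\bar v),$$
and the norm $\|v\|_*^2=a(v,v)+m(v,v)$. The forms $h$ and $m$ are Hermitian, $n$ is skew-Hermitian, and
$$|n(u,v)|\le2\Theta^{1/2}\|u\|_a\|v\|_a,\qquad |n(u,v)|\le2\Theta_\alpha^{1/2}\|u\|_*\|v\|_*.\tag{2.1}$$
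The product rule gives $a(w^{\mp1/4}u,w^{\pm1/4}v)=h(u,v)\pm n(u,v)$. Hence, after a step on $\Omega_j$, the scaled errors
$$Y=w^{1/4}e_y,\qquad P=\alpha^{-1/2}w^{-1/4}e_p$$
satisfy, for all $v\in\mathcal V_j$,
$$h(Y,v)+n(Y,v)+m(P,v)=0,\qquad h(P,v)-n(P,v)-m(Y,v)=0.\tag{2.2}$$
In terms of $U=(u_+,u_-)=(Y-iP,\,Y+iP)$, this says that $B(U,V)=0$ for all $V=(v_+,v_-)\in\mathcal V_j^2$, where
$$B(U,V)=\sum_\pm\big[h(u_\pm,v_\pm)\pm i\,m(u_\pm,v_\pm)+n(u_\mp,v_\pm)\big].$$

For real $k$ and $V=((1+ik)u_+,(1-ik)u_-)$, the two terms containing $n$ have opposite real parts. Therefore
$$\operatorname{Re}B(U,V)=h(U,U)+k\,m(U,U).\tag{2.3}$$
For large $k$ the right side is at least $\|U\|_a^2$. By the Lax–Milgram lemma, *the variational problem for $B$ on $H_0^1(\omega)^2$ is well posed for every open $\omega\subset\Omega$, with a stability constant independent of $\omega$.*

We may thus define projections $\Pi_j$ onto $\mathcal V_j^2$, $j=0,1,2$, by $B(U-\Pi_jU,V)=0$ for all $V\in\mathcal V_j^2$. One sweep multiplies the error by
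$$T=(I-\Pi_2)(I-\Pi_1),$$
and $\rho$ is the spectral radius of $T$. Since $T$ is similar to a real operator, its spectrum is invariant under conjugation.

**Lemma 2.2.** *The operator $T$ is compact.*

*Proof.* Let $U=(I-\Pi_1)U_0$ and $\chi=(1+\psi_0)/2$. Expanding $B(U,\chi^2U)=0$ gives
$$\|\chi U\|_a^2\le C\big(\|U\|_0\|\chi U\|_a+\|U\|_0^2\big)$$
with $C$ independent of $U$. Since $(1-\chi)U\in\mathcal V_2^2$, we have $TU_0=(I-\Pi_2)(\chi U)$. So $\|TU_0\|_a\le C\|(I-\Pi_1)U_0\|_0$, and Rellich's theorem applies. ∎

Consequently the algorithm converges in $H^1$ from every initial guess if and only if $\rho<1$, and the convergence is then geometric.

## 3. Convergence analysis under the Hardy inequality

In this section $C$ denotes absolute constants. In particular, they do not depend on the width of the overlap. To achieve this we replace $\psi_0$ by the real function $\psi\in\psi_0+\mathcal V_0$ satisfying
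$$\int_\Omega A\nabla\psi\cdot\nabla\xi=0\qquad\text{for all }\xi\in\mathcal V_0.\tag{3.1}$$
The weak maximum principle gives $|\psi|\le1$, and $\nabla\psi=0$ almost everywhere outside $\Omega_0$.

**Lemma 3.1.** *If $S$ is a union of components of $\Omega_0$ and $g\in H^1(\Omega)$, then*
$$\|g\nabla\psi\|_{A,S}\le\|g\nabla\psi_0\|_{A,S}+4\|\nabla g\|_{A,S}.\tag{3.2}$$
*Multiplication by $\psi$ is bounded on $\mathcal V$ and preserves each $\mathcal V_j$. Also $(1+\psi)\mathcal V\subset\mathcal V_1$ and $(1-\psi)\mathcal V\subset\mathcal V_2$. For $u,v\in\mathcal V$ and $\xi\in\mathcal V_0$,*
$$\|\psi\xi\|_a\le3\|\xi\|_a,\qquad|a(\psi v,\xi)|\le3\|v\|_a\|\xi\|_a,\tag{3.3}$$
$$|n(\psi u,\psi v)|\le2\Theta^{1/2}\|u\|_a\|v\|_a,\qquad|n(\psi v,\xi)|\le4\Theta^{1/2}\|v\|_a\|\xi\|_a,\tag{3.4}$$
$$\|\psi v\|_a^2\le C(1-\rho_e)^{-1}\|v\|_a^2.\tag{3.5}$$

*Proof.* For Lipschitz $g$, test (3.1) with $(\psi-\psi_0)|g|^2\mathbf 1_S$ and use $|\psi-\psi_0|\le2$. This gives (3.2), which extends to $H^1(\Omega)$ by density. So multiplication by $\psi$ is bounded. The stated inclusions hold for smooth compactly supported functions, hence in general.

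Testing (3.1) with $\psi|\xi|^2$ and with $v\bar\xi$, first for smooth functions, gives
$$\|\xi\nabla\psi\|_A\le2\|\nabla\xi\|_A,\qquad\int_\Omega vA\nabla\psi\cdot\nabla\bar\xi=-\int_\Omega\bar\xi A\nabla\psi\cdot\nabla v.$$
These relations and the product rule prove (3.3). In $n(\psi u,\psi v)$ the derivatives of $\psi$ cancel. In $n(\psi v,\xi)$ they contribute $\int v\bar\xi A\nabla\phi\cdot\nabla\psi$, whose modulus is at most $\|v\nabla\phi\|_A\|\xi\nabla\psi\|_A$. This proves (3.4).

Let $N_j$ be the $a$-orthogonal projection onto $\mathcal V_j^\perp$. Then $\rho_e=\|N_2N_1\|^2$ and $\|N_1+N_2\|\le1+\|N_2N_1\|$. Hence $D=2I-N_1-N_2\ge1-\sqrt{\rho_e}$. The functions $v_j=(I-N_j)D^{-1}v\in\mathcal V_j$ satisfy
$$v=v_1+v_2,\qquad\|v_1\|_a^2+\|v_2\|_a^2=a(D^{-1}v,v)\le2(1-\rho_e)^{-1}\|v\|_a^2.$$
The function $\xi=\psi v-(v_1-v_2)=(1+\psi)v_2-(1-\psi)v_1$ lies in $\mathcal V_0$. By (3.3), $\|\xi\|_a\le3\|v\|_a+\|v_1-v_2\|_a$, and (3.5) follows. ∎

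For $E\in\mathcal V^2$ we write
$$\tilde E=(I-\Pi_0)(\psi E).$$
Thus $\tilde E$ equals $E$ on one side of the overlap and $-E$ on the other, and it solves the error equations in between.

**Lemma 3.2.** *Let $\mu\ne0,-1$ and $z=(1-\mu)/(1+\mu)$. Then $\mu^2$ is an eigenvalue of $T$ if and only if some $E\ne0$ satisfies*
$$B(E,V)=z\,B(\tilde E,\psi V)\qquad\text{for all }V\in\mathcal V^2.\tag{3.6}$$
*In that case $B(E,\cdot)$ vanishes on $\mathcal V_0^2$.*

*Proof.* The functional $B(\tilde E,\cdot)$ vanishes on $\mathcal V_0^2$. Moreover $(1-\psi)\mathcal V_1$, $(1+\psi)\mathcal V_2$ and $\psi\mathcal V_0$ are contained in $\mathcal V_0$. This proves the last assertion and shows that (3.6) is equivalent to
$$\Pi_1(E-z\tilde E)=0,\qquad\Pi_2(E+z\tilde E)=0.\tag{3.7}$$

Suppose $TU=\mu^2U$ with $U\neq0$, and let $U'=\mu^{-1}(I-\Pi_1)U$. Then $\Pi_1U'=\Pi_2U=0$, and
$$X_1=U-\mu U'\in\mathcal V_1^2,\qquad X_2=U'-\mu U\in\mathcal V_2^2.$$
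Put $E=X_1+X_2=(1-\mu)(U+U')$. The function $X_1-X_2=(1+\mu)(U-U')$ lies in $\ker\Pi_0$ and differs from $\psi E$ by an element of $\mathcal V_0^2$. So it equals $\tilde E$, and (3.7) follows. If $E=0$, then $\tilde E=0$ and $U=U'$. In that case $B(U,\cdot)$ vanishes on $\mathcal V_1^2+\mathcal V_2^2$, which contradicts $U\ne0$.

Conversely, assume (3.7), and put $U=E+z\tilde E$ and $U'=E-z\tilde E$. Then
$$U-\mu U'=(1-\mu)(E+\tilde E)\in\mathcal V_1^2,\qquad U'-\mu U=(1-\mu)(E-\tilde E)\in\mathcal V_2^2.$$
Hence $(I-\Pi_1)U=\mu U'$ and $(I-\Pi_2)U'=\mu U$, so $TU=\mu^2U$. Finally, $U=0$ would give $U'=0$ and $E=0$. ∎

For $E=(e_+,e_-)$ we abbreviate
$$H_\pm=h(e_\pm,e_\pm),\qquad H=H_++H_-,\qquad M_\pm=m(e_\pm,e_\pm),\qquad\nu=n(e_-,e_+).$$
A tilde denotes the same quantities for $\tilde E$. If $\Theta\le1$, then $0\le h\le a$ as quadratic forms.

**Lemma 3.3.** *Let $\Theta\le1$ and $\Theta_\alpha\le1/2$. Suppose that $\|E\|_a=1$ and that $B(E,\cdot)$ vanishes on $\mathcal V_0^2$. Put $R=(r_+,r_-)=\tilde E-\psi E\in\mathcal V_0^2$. Then*
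$$\|R\|_*\le C,\qquad|\nu|+|\tilde\nu|\le C,\qquad\tilde M_-\le2M_-+C,\qquad\|\tilde E\|_a^2\le\tilde H+C,\tag{3.8}$$
$$M_+\le M_-+2\tilde M_++C+C\big(H(\tilde H+1)\big)^{1/2}.\tag{3.9}$$

*Proof.* For $V\in\mathcal V_0^2$ we have $B(E,\psi V)=0$, and therefore
$$B(R,V)=B(E,\psi V)-B(\psi E,V).$$
The terms containing $\kappa$ or $|\nabla\phi|_A^2$ cancel in this difference. By (2.1), (3.3) and (3.4), the remaining terms are bounded by $C\|V\|_a$. Now (2.3) with $k=1$ gives
$$\tfrac12\|R\|_*^2\le h(R,R)+m(R,R)\le C\|R\|_a.$$
This is the first bound in (3.8). The second follows by expanding $\tilde\nu=n(\psi e_-+r_-,\psi e_++r_+)$ and using (2.1) and (3.4). The last two follow from $|\tilde e_\pm|\le|e_\pm|+|r_\pm|$ and $\Theta\le1$.

Next, $\|E\nabla\psi\|_A\le\|\psi E\|_a+1\le\|\tilde E\|_a+C$. It follows that $\|\psi^2E\|_a\le C(\tilde H+1)^{1/2}$.

Let $g=1-\psi^2$. Then $gE\in\mathcal V_0^2$, and the imaginary part of $B(E,gE)=0$ reads
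$$m(e_+,ge_+)=m(e_-,ge_-)+\operatorname{Im}h(E,\psi^2E)-\operatorname{Im}\big[n(e_-,ge_+)+n(e_+,ge_-)\big].$$
The part of the bracket containing $\nabla g$ is
$$-\int_\Omega(e_-\bar e_++e_+\bar e_-)\,A\nabla\phi\cdot\nabla g,$$
which is real. The rest of the bracket is bounded by $C$. The Cauchy–Schwarz inequality for $h$ gives $|h(E,\psi^2E)|\le H^{1/2}\|\psi^2E\|_a$. Adding $m(\psi e_+,\psi e_+)\le2\tilde M_++C$, we obtain (3.9). ∎

We can now prove the first main result.

**Theorem 3.4.** *There are absolute constants $\theta_0,c\in(0,1)$ with the following property. If $\Theta\le1$ and $\Theta_\alpha\le\theta_0$, then Algorithm 2.1 converges on every decomposition, and*
$$\rho<1-c\,(1-\Theta)(1-\rho_e).\tag{3.10}$$

*Proof.* We take $\theta_0=\eta^2$, where $\eta\in(0,1/4]$ will be fixed below. The constants $C$ do not depend on $\eta$.

We may assume $\rho>0$. By Lemma 2.2 and conjugation symmetry, $T$ has an eigenvalue $\mu^2$ with $|\mu|^2=\rho$, $\operatorname{Re}\mu\ge0$ and $\operatorname{Im}\mu\le0$. Write $z=(1-\mu)/(1+\mu)=s+it$. Then
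$$|z|\le1,\qquad t\ge0,\qquad 1-\rho=s\,|1+\mu|^2.$$
Take $E$ from Lemma 3.2 with $\|E\|_a=1$, so that $1-\Theta\le H\le1$. We claim that
$$s(\tilde H+1)>\eta H.\tag{3.11}$$
The theorem follows from this claim. Indeed, it gives $s>0$ and hence $1-\rho\ge s$, while (3.5) and (3.8) give $\tilde H+1\le C/(1-\rho_e)$.

Suppose that (3.11) fails. Then $s\le\eta$ and $s\tilde H\le H/4$. Test (3.6) with $(e_+,0)$ and with $(0,e_-)$. Since $\tilde e_\pm-\psi e_\pm\in\mathcal V_0$, we get
$$H_++iM_++\nu=z(\tilde H_++i\tilde M_++\tilde\nu),$$
$$H_--iM_--\bar\nu=z(\tilde H_--i\tilde M_--\bar{\tilde\nu}).$$
If $t=0$, adding the first identity to the conjugate of the second yields
$$H+i(M_++M_-)=s\big(\tilde H+i(\tilde M_++\tilde M_-)\big).$$
Then $s>0$ and $H=s\tilde H$, so (3.11) holds after all. Hence $t>0$.

The real part of the sum of the two identities, and their separate imaginary parts, give
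$$\tfrac34H+t\tilde M_+\le t\,(\tilde M_-+2|\tilde\nu|),\tag{3.12}$$
$$M_-+t\tilde H_-\le\eta\tilde M_-+|\nu|+|\tilde\nu|,\tag{3.13}$$
$$t\tilde H_+\le M_++\tilde M_++|\nu|+|\tilde\nu|.\tag{3.14}$$

*Step 1: $\|E\|_*$ is bounded.* Inserting (3.8) into (3.13) gives $M_-+t\tilde H_-\le C$, and then $\tilde M_-\le C$. By (3.12),
$$H\le Ct,\qquad\tilde M_+\le C.$$
Now (3.14) gives $t\tilde H\le M_++C$, and (3.9) gives $M_+\le C+C(M_++C)^{1/2}$. Therefore $M_+\le C$, $t\tilde H\le C$ and $\|E\|_*\le C$.

*Step 2: $\|\tilde E\|_*$ is bounded.* For a sufficiently small absolute $\eta$,
$$H\ge1-\eta^2\|E\|_*^2\ge\tfrac12.$$
Since $H\le Ct$, we have $t\ge1/C$. So $\tilde H\le C$, and (3.8) gives $\|\tilde E\|_*\le C$.

*Step 3: the contradiction.* The second bound in (2.1) now yields $|\nu|+|\tilde\nu|\le C\eta$. By (3.13), $M_-+\tilde H_-\le C\eta$. The equation $B(\tilde E,(0,r_-))=0$ then implies
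$$|m(\tilde e_-,r_-)|\le\tilde H_-^{1/2}\|r_-\|_a+2\eta\|\tilde e_+\|_*\|r_-\|_*\le C\eta^{1/2}.$$
Consequently
$$\tilde M_-=m(\tilde e_-,\psi e_-+r_-)\le(\tilde M_-M_-)^{1/2}+C\eta^{1/2}\le C\eta^{1/2}.$$
By (3.12), $H\le C\eta^{1/2}$. For a sufficiently small absolute $\eta$ this contradicts $H\ge1/2$. ∎

Combining the theorem with (1.4) gives the following.

**Corollary 3.5.** *Estimate (3.10) holds on every decomposition in each of these cases:*

1. *$\Theta\le1$ and $\alpha^{1/2}\|w^{1/2}|\nabla\phi|_A^2\|_{L^\infty}\le\theta_0$;*
2. *$\Theta\le\theta_0$ and $\alpha>0$ is arbitrary.*

**Remark 3.6.** The borderline case $\Theta=1$ is included in the first case, and (3.10) then says that $\rho<1$. In the second case, neither the Lipschitz constant of $w$ nor the ratio $\max w/\min w$ enters the estimate.

## 4. Divergence when the Hardy inequality fails

The construction rests on the following picture. On a fine decomposition with thin overlap, a sweep acts like a time step for a parabolic system, and the local step size can be prescribed. The coupling in (2.2) rotates $(Y,P)$ with speed $\kappa$. We choose the step size so that the angle of rotation is the same everywhere. Fast rotation then averages out $n$ and leaves $h$, which has a negative direction when $\Theta>1$.

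Write $(u,v)_w=\int_\Omega w^{-1/2}u\bar v$, so that $m=\alpha^{-1/2}(\cdot,\cdot)_w$. In this section constants may depend on $\Omega$, $\mathcal L$ and $w$.

### 4.1. An auxiliary eigenvalue problem

**Lemma 4.1.** *If $\Theta>1$, then for every sufficiently small $\alpha$ there are $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda<0$ and $U\ne0$ such that*
$$B(U,V)=\lambda\,(U,V)_w\qquad\text{for all }V\in\mathcal V^2.\tag{4.1}$$

*Proof.* Since $\Theta>1$, the lowest eigenvalue $\lambda_1$ of $h$ relative to $(\cdot,\cdot)_w$ is negative. Put $k=\alpha^{-1/2}$ and fix $\beta$ with $\beta w^{-1/2}\ge|\nabla\phi|_A^2$. For $F=(f_+,f_-)\in L^2(\Omega)^2$, let $U=G_kF$ solve
$$B(U,V)+(\beta-ik)(U,V)_w=(F,V)_w\qquad\text{for all }V\in\mathcal V^2.$$
For $V=U$ the real part of the left side is at least $\|U\|_a^2$. So $G_k$ is well defined and $\|U\|_a\le C\|F\|_0$, uniformly in $k$. The imaginary part gives
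$$2k\,(u_-,u_-)_w\le2|n(u_-,u_+)|+|(F,U)_w|\le C\|F\|_0^2.$$
The first component of the equation does not contain $k$:
$$h(u_+,v)+\beta(u_+,v)_w+n(u_-,v)=(f_+,v)_w.$$

Let $G$ be the compact solution operator of $h+\beta(\cdot,\cdot)_w$. If $k\to\infty$ and $F_k\rightharpoonup F$ in $L^2$, these facts show that $G_kF_k\rightharpoonup(Gf_+,0)$ in $\mathcal V^2$. By Rellich's theorem the convergence is strong in $L^2$. Since $G$ is compact, it follows that $G_k\to\operatorname{diag}(G,0)$ in operator norm on $L^2(\Omega)^2$.

By Theorem 1.1, $G_k$ has an eigenvalue $\tau_k\to(\lambda_1+\beta)^{-1}$. Then (4.1) holds with $\lambda=\tau_k^{-1}-\beta+ik$, and $\operatorname{Re}\lambda\to\lambda_1<0$. ∎

### 4.2. The decompositions

Fix $x_0\in\Omega$. For small $\ell>0$, consider the closed cubes of the grid $\ell\mathbb Z^d$ that lie in $\Omega$. Keep those that can be joined to a cube containing $x_0$ by a chain of such cubes, consecutive ones sharing a face. Call this family $\mathcal Q$. The measure of the uncovered part of $\Omega$ tends to zero with $\ell$.

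For $Q\in\mathcal Q$, let $Q'$ be the concentric open cube of side $\ell/2$. Let $Q''$ be the concentric closed cube of side $\ell/2-2\delta_Q$, where $0<\delta_Q\le\ell/8$. Set
$$\Omega_1=\bigcup_{Q\in\mathcal Q}Q',\qquad\Omega_2=\Omega\setminus\bigcup_{Q\in\mathcal Q}Q''.\tag{4.2}$$
The overlap consists of the shells $S_Q=Q'\setminus Q''$. We can choose $\psi_0$ with $|\nabla\psi_0|\le2/\delta_Q$ on $S_Q$.

**Lemma 4.2.** *The widths $\delta_Q$ can be chosen so that, as $\ell\to0$,*
$$\sup_{\|u\|_a,\|v\|_a\le1}\Big|\ell^3\int_\Omega|\nabla\psi|_A^2\,u\bar v-(u,v)_w\Big|\longrightarrow0.\tag{4.3}$$

*Proof.* The energy $\gamma_Q=\int_Q|\nabla\psi|_A^2$ is comparable to $\ell^{d-1}/\delta_Q$. For the upper bound, compare $\psi$ with $\psi_0$. For the lower bound, integrate along segments normal to a face of $Q''$.

This energy is also continuous in $\delta_Q$. To see this, map nearby shells onto a fixed one by bi-Lipschitz maps tending to the identity. The transformed coefficients stay uniformly elliptic and converge boundedly in measure, so the minimal energies converge.

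For small $\ell$ we can therefore choose $\delta_Q$ such that
$$\ell^3\gamma_Q=\int_Qw^{-1/2},\tag{4.4}$$
and $\delta_Q$ is then comparable to $\ell^2$.

The trace inequality on concentric cubes gives
$$\int_{S_Q}|g|^2\le C\delta_Q\int_Q\big(\ell^{-1}|g|^2+\ell|\nabla g|^2\big).$$
Together with (3.2), this yields
$$\ell^3\int_Q|\nabla\psi|_A^2|g|^2\le C\int_Q\big(|g|^2+\ell^2|\nabla g|^2\big).\tag{4.5}$$
Split $u$ and $v$ on $Q$ into their mean values and the remainders. By (4.4), the product of the mean values does not contribute to the difference in (4.3). By (4.5) and the Poincaré inequality, the other products contribute at most $C\ell\|u\|_{H^1(Q)}\|v\|_{H^1(Q)}$. The sum over $\mathcal Q$ is $O(\ell)$. On the uncovered set $\nabla\psi=0$, and its contribution to $(u,v)_w$ tends to zero uniformly by the Hölder and Sobolev inequalities. ∎

### 4.3. The divergence result

**Theorem 4.3.** *Let $\Theta>1$. For every sufficiently small $\alpha$ there is a decomposition for which $T$ has an eigenvalue with real part greater than $1$. If $d\ge2$, both subdomains can be chosen to be connected Lipschitz domains. If $d=1$, they are finite unions of intervals.*

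*Proof.* Fix $\alpha$ and $\lambda$ as in Lemma 4.1. Constants may now depend on $\alpha$, but not on $\ell$. For the decomposition (4.2), define operators on $\mathcal V^2$ by
$$B(K_\ell U,V)=\ell^3B(\tilde U,\psi V),\qquad B(KU,V)=(U,V)_w.$$
The operator $K$ is compact and has the eigenvalue $1/\lambda$.

Let $\|U\|_a,\|V\|_a\le1$. By (4.3), $\|\psi U\|_a+\|\psi V\|_a\le C\ell^{-3/2}$. By (3.3) and (3.4), the functional $B(\psi U,\cdot)$ is bounded on $\mathcal V_0^2$ uniformly in $\ell$. The uniform well-posedness from Section 2.2 then gives $\|\Pi_0(\psi U)\|_a\le C$. Hence
$$B(\tilde U,\psi V)=B(\psi U,\psi V)+O(\ell^{-3/2})=\int_\Omega|\nabla\psi|_A^2\,U\cdot\bar V+O(\ell^{-3/2}).$$
By (4.3), $K_\ell\to K$ in norm.

Theorem 1.1 provides eigenvalues $1/\lambda_\ell$ of $K_\ell$ with $\lambda_\ell\to\lambda$. So (3.6) has a nonzero solution for $z=\ell^3\lambda_\ell$. By Lemma 3.2, $T$ has the eigenvalue
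$$\Big(\frac{1-z}{1+z}\Big)^2=1-4\lambda\ell^3+o(\ell^3).$$
Its real part exceeds $1$ for small $\ell$.

Fix such an $\ell$ and let $d\ge2$. The set $\Omega_2$ is already a connected Lipschitz domain. Enlarge $\Omega_1$ by open boxes of width $\varepsilon$ along the segments that join the centres of cubes sharing a face. For small $\varepsilon$ this gives a connected Lipschitz domain $\Omega_1^\varepsilon$. Let $\Pi_1^\varepsilon$ and $T_\varepsilon$ be the corresponding operators. Since $\Pi_1(I-\Pi_1^\varepsilon)=0$,
$$T_\varepsilon=T-T\Pi_1^\varepsilon.$$

Let $U_\varepsilon$ be bounded in $\mathcal V^2$. Then $\Pi_1^\varepsilon U_\varepsilon$ is bounded, and each of its weak limits as $\varepsilon\to0$ vanishes almost everywhere outside $\Omega_1$. As $\Omega_1$ is a finite union of separated cubes, such a limit belongs to $\mathcal V_1^2\subset\ker T$. The compactness of $T$ now gives $\|T\Pi_1^\varepsilon\|\to0$, and Theorem 1.1 completes the proof. ∎

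Corollary 3.5 and Theorem 4.3 together give the criterion announced in the abstract.

**Corollary 4.4.** *The following statements are equivalent.*

1. *For all $v\in H_0^1(\Omega)$, $\ \frac1{16}\int_\Omega|\nabla\log w|_A^2\,|v|^2\le a(v,v)$.*
2. *There is $\alpha_0>0$ such that Algorithm 2.1 converges for every $\alpha<\alpha_0$, every decomposition and every initial guess.*
3. *There is a sequence $\alpha_j\to0$ along which Algorithm 2.1 converges for every decomposition and every initial guess.*

**Remark 4.5.** Damping the sweep does not remove the divergence in Theorem 4.3, because $(1-\tau)I+\tau T$ has an eigenvalue with real part greater than $1$ for every $\tau>0$. The decompositions constructed there depend on $\alpha$, and we do not claim divergence on a prescribed decomposition.

## 5. A discrete counterpart

With minimal overlap, a discrete Hardy inequality gives convergence without any restriction on $\alpha$. Let $L=(L_{jk})$ be a real symmetric matrix with $L_{jk}\le0$ for $j\ne k$, for example the five-point Laplacian. Discretize (1.3) using $L$ and the nodal values $w_j$. Suppose that each unknown node is interior to exactly one subdomain. The alternating method is then a block Gauss–Seidel iteration, and we allow any number of blocks.

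**Proposition 5.1.** *If the matrix $\big(L_{jk}\cosh(\phi_j-\phi_k)\big)$ is positive definite, this iteration converges for every $\alpha>0$.*

*Proof.* An eigenvector for an eigenvalue $\lambda$ with $|\lambda|\ge1$ satisfies, in the scaled variables,
$$\sum_k\zeta_{jk}L_{jk}e^{\phi_j-\phi_k}Y_k+\kappa_jP_j=0,\qquad\sum_k\zeta_{jk}L_{jk}e^{\phi_k-\phi_j}P_k-\kappa_jY_j=0.$$
Here $\zeta_{jk}=1/\lambda$ if $k$ lies in a later block than $j$, and $\zeta_{jk}=1$ otherwise. Multiply the equations by $\bar Y_j$ and $\bar P_j$ respectively, sum, and take real parts. The terms with $\kappa_j$ cancel. Since $|\zeta_{jk}|\le1$,
$$0\ge\sum_{j,k}L_{jk}\cosh(\phi_j-\phi_k)\big(|Y_j||Y_k|+|P_j||P_k|\big).$$
So $Y=P=0$, a contradiction. The same computation on a single block shows that the subproblems are uniquely solvable. ∎

## 6. Examples

Let $\Omega=(0,1)^2$ and $\mathcal L=-\Delta$.

**Exponential weights.** For $w=e^{\xi\cdot x}$ we have $\Theta=|\xi|^2/(32\pi^2)$. The method converges on all decompositions for small $\alpha$ exactly when $|\xi|\le4\sqrt2\,\pi$.

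**Small oscillations.** Let $w=\exp(\varepsilon\sin2\pi Nx_1)$ with $\varepsilon>0$ and an integer $N\ge1$. The test function $\sin\pi x_1\sin\pi x_2$ gives $\Theta\ge\varepsilon^2N^2/16$, so Theorem 4.3 applies when $\varepsilon N>4$. Thus the convergence theorem of [8] can fail after a smooth relative perturbation of $\alpha$ that is arbitrarily small in the maximum norm.

**Large contrast.** Let $w=(\operatorname{dist}(x,\partial\Omega)+\varepsilon)^\gamma$. On a convex domain the best constant in $\int|v|^2\operatorname{dist}(x,\partial\Omega)^{-2}\le C\int|\nabla v|^2$ is $4$, see [13]. Hence $\Theta$ increases to $\gamma^2/4$ as $\varepsilon\downarrow0$. The criterion holds for every $\varepsilon>0$ exactly when $|\gamma|\le2$. If $|\gamma|\le2\sqrt{\theta_0}$, the bound (3.10) is uniform in both $\alpha$ and $\varepsilon$, although $\max w/\min w$ is unbounded for $\gamma\ne0$.

## 7. Conclusion

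For a positive Lipschitz weight and small $\alpha$, the Schwarz alternating method converges on all two-subdomain decompositions exactly when $\log w$ satisfies a Hardy inequality with constant $1/16$. A stronger inequality of the same form gives convergence for all $\alpha$, at a rate controlled by that of the state equation.

We have not determined the largest bound on $\Theta$ that guarantees convergence for all $\alpha$. By Corollary 3.5 and Proposition A.1, it lies strictly between $0$ and $1$. Discontinuous weights, more than two subdomains with general overlap, and finite element discretizations are not treated here.

## Appendix A. A counterexample in one dimension

**Proposition A.1.** *There are an interval $\Omega$, an operator $\mathcal L$ and a weight $w$ as in Section 1 with $\Theta<1$, such that $\rho>1$ for $\alpha=1$ on a decomposition in which each $\Omega_j$ is a union of two intervals.*

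*Proof.* We first treat $\phi$ and $\kappa$ in (2.2) as independent data and allow point masses. On $(0,6)$ take $A=1$ and, for large $N$,
$$c_0=N\sum_{j=1}^5d_j\delta_j,\qquad\kappa=N\sum_{j=1}^5k_j\delta_j,$$
where $\delta_j$ is the unit mass at $j$ and
$$(d_j)=(\tfrac59,1,1,1,\tfrac59),\qquad(k_j)=(\tfrac59,0,\tfrac12,0,\tfrac59).$$
Let $g_\pm$ be continuous, linear between consecutive integers, constant on $[0,1]$ and on $[5,6]$, and equal to $N^{\pm j}$ at $j=1,\dots,5$. Put $\phi=\frac12\log(g_+/g_-)$ and $b=\frac12(\log(g_+g_-))'$.

*The Hardy inequality.* For real $v\in H_0^1(0,6)$, expanding the square gives
$$h(v,v)=\int_0^6(v'-bv)^2+\frac12\sum_\pm a(g_\pm,v^2/g_\pm)=\int_0^6(v'-bv)^2+\sum_{j=1}^5\gamma_jv(j)^2,$$
with $\gamma_2=\gamma_3=\gamma_4=2-1/N$ and $\gamma_1=\gamma_5=N/18+1-1/(2N)$. So $h$ is positive definite. The supremum defining $\Theta$ is attained by compactness, hence $\Theta<1$.

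*The iteration.* Take $\Omega_1=(0,2)\cup(2,5)$ and $\Omega_2=(1,4)\cup(4,6)$. Their interior nodes are $\{1,3,4\}$ and $\{2,3,5\}$. After one sweep, $e^{-\phi}Y$ and $e^{\phi}P$ are piecewise linear, so the iteration is determined by nodal values. The equations at node $j$ are
$$(2+Nd_j)Y_j-NY_{j-1}-N^{-1}Y_{j+1}+Nk_jP_j=0,$$
$$(2+Nd_j)P_j-N^{-1}P_{j-1}-NP_{j+1}-Nk_jY_j=0,$$
with zero values at $0$ and $6$. Dividing by $N$ and letting $N\to\infty$, we obtain
$$d_jY_j+k_jP_j=Y_{j-1},\qquad d_jP_j-k_jY_j=P_{j+1}.$$
Both limiting subproblems are uniquely solvable. The step on $\Omega_2$ gives
$$Y_2=Y_1,\qquad P_2=\tfrac25Y_1+\tfrac45P_4,\qquad P_5=\tfrac9{10}Y_4,$$
and the step on $\Omega_1$ gives
$$Y_1=-\tfrac9{10}P_2,\qquad P_4=P_5,\qquad Y_4=\tfrac45Y_2-\tfrac25P_5.$$
The composite map of $(Y_1,P_4,Y_4)$ has the characteristic polynomial
$$\lambda\big(\lambda+\tfrac9{25}\big)^2+\big(\tfrac{18}{25}\big)^2.$$
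This polynomial is positive at $\lambda=-1$, so it has a root less than $-1$. The order of the two steps does not affect the nonzero eigenvalues. Hence $\rho>1$ for some large $N$, which we now fix.

*Admissible data.* Replace the measures $c_0$ and $\kappa$ by positive step functions that converge to them weakly. The forms then converge in norm on $H_0^1(0,6)$, because this space embeds compactly in $C[0,6]$. So $\Theta<1$ persists, and so does $\rho>1$ by Theorem 1.1.

Finally, call the old variable $\sigma$ and introduce $x$ by $dx=e^{2\phi}\kappa\,d\sigma$. In the new variable take $A=e^{2\phi}\kappa$, replace $c_0$ by $c_0/A$, and put $w=e^{4\phi}$. The forms $a$, $h$ and $n$ are unchanged, and $m(u,v)=\int w^{-1/2}u\bar v\,dx$. These are the forms of problem (1.1)–(1.2) with $\alpha=1$. ∎
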